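# A SHORT PROOF OF CONVERGENCE FOR ONLINE ASYNCHRONOUS FEDERATED CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the main convergence theorem for online asynchronous federated conformal prediction (OAFCP): the server and client thresholds converge almost surely to a quantile of the limiting score mixture. We group server rounds into blocks that grow in length while their total step size tends to zero. On each block the thresholds are almost constant, so the empirical distribution of the scores determines the direction in which they move. The only probabilistic estimate is the variance of an average of uncorrelated variables. The proof needs no martingale convergence theorem, maximal inequality, or preliminary bound on the iterates, and it allows unbounded scores. We also prove the accompanying long-run and instantaneous coverage guarantees.

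## 1 INTRODUCTION

Online conformal prediction calibrates a threshold by raising it after a miss and lowering it after a success. Gibbs & Candès (2021) showed that such feedback controls long-run coverage. With decaying steps, the update is a recursion of Robbins–Monro type (Robbins & Monro, 1951), whose almost sure theory goes back to Blum (1954). Angelopoulos et al. (2024, Theorem 4) proved convergence of the threshold for a single stream with stabilizing score distributions, and Humbert et al. (2025) treated selective inference. Both proofs bound the iterates and apply Doob's convergence theorem to the accumulated noise, which is then carried through a pathwise argument.

Anonymous (2027), hereafter *the source paper*, introduced OAFCP by combining this update with the asynchronous aggregation rule of Fraboni et al. (2023). Its central result, Theorem 2, states that all thresholds converge to a common quantile. The proof again uses a martingale, and asynchrony adds several tasks. The noise must be transferred from the order in which observations are revealed to the order in which they are aggregated. A series of step-size errors must be summed, and the drift must be computed over exact participation cycles. An excursion argument then controls drift and noise together.

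We replace this analysis by a law of large numbers on growing blocks. The ingredients have classical precedents. Summing variances along a polynomial subsequence is the device of Rajchman (1932). Averages of the data have been used to analyze linear stochastic approximation, including over growing blocks (Farden, 1981; Kouritzin & Sadeghi, 2015), and Kulkarni & Horn (1996) gave an elementary deterministic convergence proof under a condition on the noise. Comparison at a fixed level near the quantile is used by Angelopoulos et al. (2024) and by the source paper, which works with blocks of fixed length. Our last step is a noise-free case of the trapping arguments of Blum (1954) and Derman & Sacks (1959). Our contribution is to apply growing blocks to the scores themselves, which handles noise, delay, and unequal participation together. The results are as follows.

- **A simpler convergence proof.** Appendix A.2 proves Theorem 2 of the source paper in three short steps, with no auxiliary lemma and no accumulated noise process. The bounded-score assumption is not needed.
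- **Coverage guarantees.** We recover Theorem 1 and Corollary 1 of the source paper. These proofs condense the existing arguments and are included for completeness.
- **The role of the step sizes.** The same proof extends to steps that are not square summable. It also shows that indexing steps by local observation counts can change the limit.

## 2 PROBLEM FORMULATION

In this section, we fix the notation for the data. There are $M$ clients, with importance weights $p_i\ge0$ summing to one, and a miscoverage level $\alpha\in(0,1)$. For its $t$th observation, client $i$ predicts the set of responses whose nonconformity score is at most a threshold $q_t^i$. The true response has score $S_t^i\in\mathbb R$, so the miscoverage indicator is
$$\mathrm{err}_t^i:=\mathbf 1\{S_t^i>q_t^i\}.$$
The predictive model may be trained online. It enters the analysis only through the scores.

Let $\mathcal F_{t-1}^i$ be the history of the whole system just before this observation is revealed. These $\sigma$-algebras increase with $t$, and $q_t^i,S_1^i,\dots,S_{t-1}^i$ are $\mathcal F_{t-1}^i$-measurable. The conditional distribution function of the score and the instantaneous coverage are
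$$F_t^i(u):=\mathbb P(S_t^i\le u\mid\mathcal F_{t-1}^i),\qquad \mathrm{Coverage}_t^i:=F_t^i(q_t^i).$$
No independence is assumed across clients or over time.

## 3 METHODOLOGY

In this section, we recall the OAFCP protocol and describe the idea of the proof.

### 3.1 Timing and Asynchronicity

Server round $n\ge0$ runs from time $n\Delta$ to time $(n+1)\Delta$ and ends with an aggregation. A task of client $i$ consists of $K$ consecutive observations and takes a fixed time $\tau_i>0$. It therefore occupies $c_i:=\lceil\tau_i/\Delta\rceil$ rounds, after which the next task begins. Thus client $i$ reports in round $n$ exactly when $c_i$ divides $n+1$, and the reported task began in round $\rho_i(n)=n+1-c_i$.

Let $O_{i,n}$ be the set of the $K$ observation indices in that task, with $O_{i,n}=\varnothing$ if client $i$ does not report in round $n$. These sets are deterministic.

### 3.2 Local Updates and Server Aggregation

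A task beginning in round $\rho$ starts from the server threshold $q^\rho$. After observation $t$, the client adds $\eta_t^i(\mathrm{err}_t^i-\alpha)$ to its threshold. The server multiplies the net change over the task by the weight $d_i:=c_ip_i$ and by its own step size $\gamma_n$. Hence
$$q^{n+1}-q^n=\sum_{i=1}^M\sum_{t\in O_{i,n}}w_t^i\,(\mathrm{err}_t^i-\alpha),\qquad w_t^i:=d_i\gamma_n\eta_t^i\quad(t\in O_{i,n}).\tag{1}$$

The schedules are $\gamma_n=\gamma_0(n+1)^{-b}$ and $\eta(s)=\eta_0(1+s)^{-a}$, where $\gamma_0,\eta_0,a>0$ and $b\ge0$. If $t$ is the $k$th observation of a task beginning in round $\rho$, the source paper indexes the local step in three ways:

- **Round indexing:** $\eta_t^i=\eta(\rho)$, as stipulated in its Assumption 3.
- **Clock indexing:** $\eta_t^i=\eta(\rho\Delta+k)$, as in the remainder displayed in its Theorem 1.
- **Count indexing:** $\eta_t^i=\eta(t)$, as in its Section 3.2.

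We treat all three.

### 3.3 Growing Blocks

Put $\beta:=a+b$ and cut the rounds at the points $m^r$, $m=1,2,\dots$. Block $m$ contains on the order of $m^{r-1}$ observations from each client, so the variances of the centered block averages are summable if $r>2$. Its total step size has order $m^{r(1-\beta)-1}$, which tends to zero if $r(1-\beta)<1$. Both conditions can be met exactly when $\beta>1/2$, as the source paper assumes.

With such an $r$, a block starting at threshold $x$ acts like one small step with direction $1-\alpha-F(x)$, where $F$ is the limiting score mixture. Delays and incomplete participation cycles involve a bounded number of rounds and are negligible on a long block. Appendix A.2 makes this precise.

## 4 THEORETICAL ANALYSIS

In this section, we state the guarantees, numbering the first three as in the source paper. All proofs are in Appendix A.

We first define the long-run criteria. Let $n_i(T)$ be the number of observations that client $i$ has processed by time $T$. Set $\Lambda_N:=\sum_{n<N}\sum_i d_i|O_{i,n}|$ and $N_d(T):=\sum_i d_in_i(T)$. When these are positive, define
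$$\mathrm{Cov}_d^{\rm agg}(N):=\frac1{\Lambda_N}\sum_{n<N}\sum_i d_i\sum_{t\in O_{i,n}}(1-\mathrm{err}_t^i),\qquad \mathrm{Cov}_d(T):=\frac1{N_d(T)}\sum_i d_i\sum_{t\le n_i(T)}(1-\mathrm{err}_t^i).$$
Assumptions 2 and 4 of the source paper hold automatically under the protocol: the staleness $n-\rho_i(n)$ is bounded by any integer $\tau\ge\max_i c_i-1$, and $\Lambda_N\sim KN$. Fix such a $\tau$ and put
$$D:=\sum_i d_i,\qquad A:=\gamma_0K\eta_0D,\qquad H:=\tau A+(K-1)\eta_0,$$
$$\bar\eta_n:=\eta(n\Delta+K),\qquad\lambda_n:=\gamma_n\bar\eta_n,\qquad \mathcal R_N:=\sum_{n<N}\sum_i d_i\sum_{t\in O_{i,n}}\left|\frac{\eta_t^i}{\bar\eta_n}-1\right|.$$

**Assumption 1.** *The initial threshold $q^0$ and all scores lie in $[0,B]$.*

**Theorem 1.** *Suppose Assumption 1 holds, and let $C_q:=B+2H+A$. Under any of the three indexings, if $\Lambda_N>0$, then*
$$\left|\mathrm{Cov}_d^{\rm agg}(N)-(1-\alpha)\right|\le\frac{C_q/\lambda_{N-1}+\mathcal R_N}{\Lambda_N}.$$
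*If $N=\lfloor T/\Delta\rfloor\ge1$ and $N_d(T)>0$, then*
$$\left|\mathrm{Cov}_d(T)-(1-\alpha)\right|\le\frac{C_q/\lambda_{N-1}+\mathcal R_N+KD}{N_d(T)}.$$

As in the source paper's proof, $\mathcal R_N$ is formed from the steps actually used. Under clock indexing every ratio $\eta_t^i/\bar\eta_n$ is at least one, which gives the expression displayed in its statement. We now turn to convergence.

**Assumption 2.** *The local steps use round or clock indexing, and $1/2<a+b<1$.*

**Assumption 3.** *For each client $i$, there is a deterministic distribution function $F^i$ such that $F_t^i(u)\to F^i(u)$ almost surely as $t\to\infty$, at each continuity point $u$ of $F^i$.*

**Assumption 4.** *The $(1-\alpha)$-quantile $q^*$ of $F:=\sum_i p_iF^i$ satisfies $F(q^*-\varepsilon)<1-\alpha<F(q^*+\varepsilon)$ for all $\varepsilon>0$.*

Assumptions 3 and 4 are Assumptions 5 and 6 of the source paper. They allow atoms, including at $q^*$. Assumption 2 is its Assumption 3, with clock indexing also permitted. The source paper leaves that assumption out of the list in its Theorem 2 but invokes it at the start of the proof.

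**Theorem 2.** *Suppose Assumptions 2–4 hold, and let $q^i(T)$ be the threshold held by client $i$ at time $T$. For any $q^0\in\mathbb R$, almost surely,*
$$\lim_{n\to\infty}q^n=q^*\qquad\text{and}\qquad\lim_{T\to\infty}\max_{1\le i\le M}|q^i(T)-q^*|=0.$$

To state the consequence for coverage, let $t_i(N,k):=K(\lfloor N/c_i\rfloor-1)+k$ for $N\ge\max_i c_i$. This is the $k$th observation in the last task of client $i$ aggregated during the first $N$ rounds. Define $\mathrm{Coverage}_{p,k}(N):=\sum_i p_i\,\mathrm{Coverage}^i_{t_i(N,k)}$.

**Corollary 1.** *Suppose in addition that every $F^i$ is continuous at $q^*$. Then, almost surely, $\mathrm{Coverage}_t^i\to F^i(q^*)$ for every $i$ as $t\to\infty$, and*
$$\max_{1\le k\le K}\left|\mathrm{Coverage}_{p,k}(N)-(1-\alpha)\right|\longrightarrow0\qquad\text{as }N\to\infty.$$

The proof of Theorem 2 uses the fact that polynomial steps are almost constant on a block. It therefore does not address the irregular steps that Angelopoulos et al. (2024) allow for a single stream. It does give two further results.

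**Proposition 1.**

*(i) Theorem 2 remains true when the range in Assumption 2 is enlarged to $0<a+b\le1$.*

*(ii) Under count indexing, Theorem 2 holds with $F$ replaced, in Assumption 4 and in the definition of $q^*$, by*
$$\widetilde F:=\sum_i\tilde p_iF^i,\qquad \tilde p_i:=\frac{p_ic_i^a}{\sum_jp_jc_j^a}.$$

## 5 EXAMPLE

In this section, we show that the indexing condition in Assumption 2 cannot be dropped.

**Example 1 (Count indexing).** Take two clients with $p_1=p_2=1/2$, $c_1=1$, and $c_2=8$. Let $a=2/3$, $b=0$, and $\alpha=0.1$. Let all scores be independent, uniform on $[0,1]$ for client 1 and on $[1,2]$ for client 2. Then $F(u)=u/2$ on $[0,2]$, and under round or clock indexing the thresholds converge to $1.8$.

Under count indexing, the slower client takes larger steps and $\tilde p=(1/5,4/5)$. By Proposition 1, the thresholds converge to $1.875$. The client-weighted coverage then tends to $F(1.875)=0.9375$, above the nominal level $0.9$.

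## A PROOFS OF THEORETICAL RESULTS

This appendix proves the statements of Section 4. The proofs of Theorems 1 and 2 are independent of each other.

### A.1 Proof of Theorem 1

*Proof.* We use the boundedness and telescoping argument of Gibbs & Candès (2021) and Angelopoulos et al. (2024), as adapted in the source paper.

By Equation (1), each server increment lies in $[-\alpha A,(1-\alpha)A]$. For $t\in O_{i,n}$, the thresholds $q_t^i$ and $q^n$ arise from $q^{\rho_i(n)}$ by at most $K-1$ local steps and at most $\tau$ server steps, respectively. Hence $|q_t^i-q^n|\le H$. An increase in round $n$ requires a miss, which forces $q^n\le B+H$. A decrease requires a success, which forces $q^n\ge-H$. Thus every $q^n$ lies in
$$I:=[-H-\alpha A,\ B+H+(1-\alpha)A],$$
an interval of length $C_q$.

Let $G_N:=\sum_{n<N}(q^{n+1}-q^n)/\lambda_n$ and $z_N:=q^N-\lambda_{N-1}G_N$. Then $z_1=q^0$, and $z_{N+1}=q^N-\lambda_NG_N$ lies between $q^N$ and $z_N$ because $0<\lambda_N\le\lambda_{N-1}$. By induction $z_N\in I$, so $|G_N|\le C_q/\lambda_{N-1}$.

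By Equation (1), $G_N$ differs by at most $\mathcal R_N$ from
$$\sum_{n<N}\sum_i d_i\sum_{t\in O_{i,n}}(\mathrm{err}_t^i-\alpha)=\Lambda_N\left(1-\alpha-\mathrm{Cov}_d^{\rm agg}(N)\right).$$
This proves the first bound. At time $T$, each client has at most $K$ processed observations that await aggregation. Including them changes the sum on the left by at most $KD$, which proves the second bound. □

### A.2 Proof of Theorem 2

*Proof.* Let $\beta=a+b$. Since $\rho_i(n)=n+O(1)$, Assumption 2 gives
$$w_t^i=(1+o(1))\,\kappa\,c_ip_i\,n^{-\beta}\qquad\text{uniformly over }t\in O_{i,n},\tag{2}$$
where $\kappa=\gamma_0\eta_0$ for round indexing and $\kappa=\gamma_0\eta_0\Delta^{-a}$ for clock indexing.

Choose $r$ with $2<r<1/(1-\beta)$ and put $n_m:=\lceil m^r\rceil$. Block $m$ consists of the rounds $n_m\le n<n_{m+1}$ and has length $L_m\sim rm^{r-1}$. Set
$$x_m:=q^{n_m},\qquad h_m:=\kappa KL_mn_m^{-\beta}\sim\kappa Kr\,m^{r(1-\beta)-1}.$$
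Then $h_m\to0$ and $\sum_m h_m=\infty$.

Let $J_{i,m}$ be the union of the sets $O_{i,n}$ over block $m$. Client $i$ reports once every $c_i$ rounds, so $|J_{i,m}|\sim KL_m/c_i$. We consider only large $m$, for which these sets are nonempty. The empirical coverage and the empirical score distribution of the block are
$$\widehat C_m:=\sum_i\frac{p_i}{|J_{i,m}|}\sum_{t\in J_{i,m}}\mathbf 1\{S_t^i\le q_t^i\},\qquad \widehat F_m(u):=\sum_i\frac{p_i}{|J_{i,m}|}\sum_{t\in J_{i,m}}\mathbf 1\{S_t^i\le u\}.$$

**Step 1. A block acts as one small update.** Since $n_{m+1}/n_m\to1$, Equation (2) gives $w_t^i=(1+o(1))\,h_mp_i/|J_{i,m}|$ uniformly over $t\in J_{i,m}$. These coefficients sum to $(1+o(1))h_m$, and each multiplies a number in $[-1,1]$ in Equation (1). Therefore
$$x_{m+1}-x_m=h_m\left(1-\alpha-\widehat C_m+o(1)\right),\tag{3}$$
and the server threshold travels a total distance $O(h_m)=o(1)$ during block $m$.

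As $L_m\to\infty$, a task aggregated in block $m$ starts from a server threshold of block $m-1$ or $m$. It then takes $K$ local steps, each of size $o(1)$. Hence
$$\max_{n_m\le n\le n_{m+1}}|q^n-x_m|\to0,\qquad\max_i\max_{t\in J_{i,m}}|q_t^i-x_m|\to0.\tag{4}$$

**Step 2. The block distributions converge.** Let $u$ be a common continuity point of $F^1,\dots,F^M$. All but countably many real numbers qualify. For fixed $i$, the variables $\xi_t:=\mathbf 1\{S_t^i\le u\}-F_t^i(u)$ satisfy $|\xi_t|\le1$. Conditioning on $\mathcal F_{t-1}^i$ shows that $\mathbb E[\xi_s\xi_t]=0$ for $s<t$. Their averages $\bar\xi_m$ over $J_{i,m}$ therefore satisfy
$$\mathbb E\sum_m\bar\xi_m^{\,2}\le\sum_m\frac1{|J_{i,m}|}<\infty,$$
because $r>2$. Thus $\bar\xi_m\to0$ almost surely. By Assumption 3, the average of $F_t^i(u)$ over $J_{i,m}$ tends to $F^i(u)$ almost surely. Summing over clients gives
$$\widehat F_m(u)\to F(u)\qquad\text{almost surely}.\tag{5}$$

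**Step 3. The thresholds converge.** Fix $\varepsilon>0$ and a common continuity point $u\in(q^*,q^*+\varepsilon)$. By Assumption 4, $\delta:=\frac12\big(F(u)-(1-\alpha)\big)>0$. On a sample path where Equation (5) holds, there are two cases for each sufficiently large $m$.

- If $x_m>q^*+\varepsilon$, then Equation (4) gives $q_t^i\ge u$ throughout the block, so $\widehat C_m\ge\widehat F_m(u)$. Equations (3) and (5) yield $x_{m+1}\le x_m-\delta h_m$.
- If $x_m\le q^*+\varepsilon$, then Equation (4) gives $x_{m+1}\le q^*+2\varepsilon$.

The first case cannot persist forever, since $\sum_m h_m=\infty$. Once the second case occurs, the two cases together keep all later terms at or below $q^*+2\varepsilon$. Thus $\limsup_m x_m\le q^*+2\varepsilon$.

Taking $u\in(q^*-\varepsilon,q^*)$, where $F(u)<1-\alpha$, and reversing the inequalities gives $\liminf_m x_m\ge q^*-2\varepsilon$. Letting $\varepsilon\downarrow0$ along a sequence, we obtain $x_m\to q^*$ almost surely.

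By Equation (4), $q^n\to q^*$ and $q_t^i\to q^*$ for every $i$. Finally, $q^i(T)$ is within one local step of a threshold $q_t^i$ of the client's current task. These steps tend to zero, so $q^i(T)\to q^*$ for each of the $M$ clients. □

### A.3 Proof of Corollary 1

*Proof.* We use the monotonicity argument of Angelopoulos et al. (2024). Almost surely, $q_t^i\to q^*$ and the convergence in Assumption 3 holds on a countable dense set of continuity points. For $u<q^*<v$ in that set,
$$F^i(u)\le\liminf_t F_t^i(q_t^i)\le\limsup_t F_t^i(q_t^i)\le F^i(v).$$
Letting $u,v\to q^*$ proves the first claim. Continuity and Assumption 4 give $\sum_i p_iF^i(q^*)=1-\alpha$. The second claim follows because $t_i(N,k)\to\infty$ for each of the finitely many pairs $(i,k)$. □

### A.4 Proof of Proposition 1

*Proof.* (i) Take $r=1+\beta$ in Appendix A.2. Then $L_m$ has order $m^\beta$ and $h_m$ has order $m^{-\beta^2}$. Hence $L_m\to\infty$, $h_m\to0$, and $\sum_m h_m=\infty$, so Steps 1 and 3 are unchanged.

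In Step 2, we replace the variance bound by the inequality of Azuma (1967): the average $\bar\xi$ of $\ell$ martingale differences bounded by one in absolute value satisfies $\mathbb P(|\bar\xi|>\varepsilon)\le2e^{-\ell\varepsilon^2/2}$. With $\ell=|J_{i,m}|$, these bounds are summable in $m$. The Borel–Cantelli lemma gives $\bar\xi_m\to0$ almost surely, as required.

(ii) For $t\in O_{i,n}$ we have $t=Kn/c_i+O(1)$. Under count indexing, therefore,
$$w_t^i=(1+o(1))\,\gamma_0\eta_0K^{-a}c_i^{1+a}p_i\,n^{-\beta}.$$
This is Equation (2) with $\tilde p_i$ in place of $p_i$ and $\kappa=\gamma_0\eta_0K^{-a}\sum_jp_jc_j^a$. The local steps still tend to zero, so Appendix A.2 applies with these weights. □
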